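# Sharp step-size conditions for gradient-free optimisation schemes when the objective function is noisy and irregular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent on a Gaussian smoothing of a noisy objective function with Hölder exponent $\alpha\in[0,1]$, where $\alpha=0$ allows for discontinuities. The step size decays as $n^{-\iota}$ and the smoothing variance as $n^{-\kappa}$. Andrieu, Chopin, Fincato and Gerber (2025) proved that the smoothed gradient vanishes along a subsequence when $\kappa(2-3\alpha/2)<\iota<1$. For the same algorithm we lower this threshold in every dimension, whenever $\alpha<1$ and the stochastic gradients have more than two moments. With four moments, the exact threshold is $\kappa(7-5\alpha)/4$ for the iterates in dimensions two and three, and for their local averages in every dimension $d\ge2$. For the iterates in high dimension, the best possible gain is of order $1/d$. Finally, we show that convergence of the gradient along the whole sequence, also asserted in that paper, can fail. We recover it for local averages chosen by a rule that needs no further function evaluations.

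## 1 Introduction

We consider the minimisation of $l(\theta)=\mathbb E[\ell(\theta,U)]$ over $\mathbb R^d$, when only the noisy values $\ell(\theta,U)$ are available and $\ell(\cdot,u)$ may be discontinuous. A classical remedy for the lack of a gradient is to smooth. With $Z\sim\mathcal N(0,I_d)$ and $\gamma>0$, let

$$\mathcal L_\gamma(\theta,u)=\psi^{-1}\big(\mathbb E[\psi(\ell(\theta+\gamma^{1/2}Z,u))]\big),\qquad L_\gamma(\theta)=\mathbb E[\mathcal L_\gamma(\theta,U)].\tag{1}$$

The choice $\psi(x)=x$ gives mollification, and $\psi(x)=e^{-x}$ gives a model-based search method. Given $\theta_1$ and independent copies $U_n$ of $U$, the algorithm is

$$\theta_{n+1}=\theta_n-\beta_n\nabla\mathcal L_{\gamma_n}(\theta_n,U_{n+1}),\qquad \beta_n=c_\beta n^{-\iota},\quad \gamma_n=c_\gamma n^{-\kappa},\tag{2}$$

where $c_\beta,c_\gamma>0$ and $\iota,\kappa\in(0,1]$. The question is how quickly the smoothing may be removed.

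Theorem 1 of Andrieu et al. (2025) involves a regularity exponent $\alpha$ and a moment exponent $\eta$, both recalled below. Its first part states that $\liminf_n\|\nabla L_{\gamma_n}(\theta_n)\|=0$ almost surely if

$$\iota>\kappa(2-3\alpha/2).\tag{3}$$

Its second part states that the whole sequence tends to zero if, in addition, $\min\{1-\kappa/2,\ \iota-\kappa(3/2-\alpha)\}>1/\eta$.

In Section 2.1 we obtain the first conclusion, with a rate, under a condition weaker than (3) (Theorem 1). We also give a version for local averages whose threshold does not depend on the dimension (Theorem 2). Section 2.2 shows that both results apply to the two maps $\psi$ above. The examples of Section 3 establish the sharpness claims of the abstract (Theorem 3), and show that the second conclusion is false as stated (Theorem 4). Proofs are gathered in Section 5.

## 2 Main results and discussion

### 2.1 General inhomogeneous gradient descent

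In this subsection $\mathcal L_\gamma$ need not have the form (1). For some $\bar\gamma>0$ we use the following assumptions.

**S1.** $\inf\{L_\gamma(\theta):\theta\in\mathbb R^d,\ 0<\gamma\le\bar\gamma\}>-\infty$.

**S2.** There are $\alpha\in[0,1]$, $\eta\in[2,\infty)$ and a function $\Gamma\ge1$ with $\mathbb E[\Gamma(U)^\eta]<\infty$ such that, for all $\theta,\theta',u$ and $0<\tilde\gamma\le\gamma\le\bar\gamma$,

1. $\|\nabla\mathcal L_\gamma(\theta,u)\|\le\Gamma(u)\gamma^{(\alpha-1)/2}$,
2. $\|\nabla\mathcal L_\gamma(\theta,u)-\nabla\mathcal L_\gamma(\theta',u)\|\le\Gamma(u)\gamma^{\alpha/2-1}\|\theta-\theta'\|$,
3. $|\mathcal L_\gamma(\theta,u)-\mathcal L_{\tilde\gamma}(\theta,u)|\le\Gamma(u)\log(\gamma/\tilde\gamma)$,
4. $\|\nabla\mathcal L_\gamma(\theta,u)-\nabla\mathcal L_{\tilde\gamma}(\theta,u)\|\le\Gamma(u)\tilde\gamma^{-1/2}\log(\gamma/\tilde\gamma)$.

**S2′.** There is $C<\infty$ such that, for all $\gamma\le\bar\gamma$, the Hessian $\nabla^2L_\gamma$ exists and is $C\gamma^{(\alpha-3)/2}$-Lipschitz.

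S1 and S2 are the assumptions of Andrieu et al. (2025). Points 3 and 4 are written in an equivalent form, obtained by subdividing $[\tilde\gamma,\gamma]$. Assumption S2′ is additional, but for (1) it follows from the hypotheses on $\ell$ made in that paper (Proposition 1).

Throughout we write

$$t=\iota-\kappa(1-\alpha/2),\qquad a=\kappa(1-\alpha)/2,$$

so that (3) reads $t>2a$. For $D\ge2$ let

$$\vartheta_D=\min\Big\{\frac1D,\ \frac{\eta-2}{\eta-1+D/2}\Big\},\qquad s_D=\min\Big\{\frac{1-\iota}2,\ \frac{t}{2-\vartheta_D}-a\Big\}.$$

Then $\vartheta_D>0$ if $\eta>2$, and $\vartheta_D=1/D$ if $\eta\ge4$.

**Theorem 1.** *Assume S1, S2 and S2′, let $D=\max\{2,d-1\}$, and suppose that*

$$\kappa(2-3\alpha/2)-\vartheta_D\,\kappa(1-\alpha)/2<\iota<1,\tag{4}$$

*that is, $s_D>0$. Then for every $s<s_D$, almost surely,*

$$\min_{2^j\le n<2^{j+1}}\|\nabla L_{\gamma_n}(\theta_n)\|=o(2^{-js}).$$

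*In particular, $\liminf_n\|\nabla L_{\gamma_n}(\theta_n)\|=0$ almost surely.*

For $d\le3$ and $\eta\ge4$, condition (4) becomes

$$\kappa(7-5\alpha)/4<\iota<1.\tag{5}$$

For discontinuous objectives this replaces $\iota>2\kappa$ by $\iota>7\kappa/4$. The iterates need not be bounded, and the covariance of the noise may be singular.

Local averaging gives (5) in every dimension. It also identifies, from the trajectory alone, points at which the gradient is small.

**Theorem 2.** *Assume S1, S2 and S2′, let $d\ge1$, and let $0<s<s_2$. For $N=2^j$ put $m=\lceil N^{t+\vartheta_2(a+s)}\rceil$ and*

$$\bar\theta_n=\frac1m\sum_{k=0}^{m-1}\theta_{n+k}\quad(N\le n<2N),\qquad \nu_j\in\operatorname*{argmin}_{N\le n<2N}\ \max_{0\le k\le m}\|\theta_{n+k}-\theta_n\|.$$

*There is $\delta>0$ such that, almost surely for all large $j$, the bound $\|\nabla L_{\gamma_n}(\bar\theta_n)\|\le n^{-s}$ holds*

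1. *for all but at most $N^{1-\delta}$ of the integers $n\in[N,2N)$,*
2. *for $n=\nu_j$.*

*In particular, $\lim_j\|\nabla L_{\gamma_{\nu_j}}(\bar\theta_{\nu_j})\|=0$ almost surely.*

**Remark 1.** The value $\iota=1$ appears in the statement of Andrieu et al. (2025), but their proof uses $\iota<1$. It must be excluded at this level of generality. Indeed, take $d=1$, $\iota=1$ and $\mathcal L_\gamma(\theta,u)=\cos(\theta-\frac{c_\beta}{2\kappa}\log\gamma)$. The argument $\phi_n$ of the cosine satisfies $\phi_{n+1}=\phi_n+\frac{c_\beta}{n}(\sin\phi_n+\frac12)+O(n^{-2})$. It therefore converges to a zero of $\sin+\frac12$, and the gradient tends to $1/2$.

### 2.2 Application to function smoothing and model-based optimisation

We use two assumptions on $\ell$.

**A1.** The function $l$ is finite and bounded below.

**A2.** There are $\alpha\in[0,1]$, $\beta\ge\alpha$ and a function $J\ge0$ such that, for all $\theta\ne\theta'$ and all $u$,

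$$|\ell(\theta,u)-\ell(\theta',u)|\le J(u)\big(\|\theta-\theta'\|^\alpha+\|\theta-\theta'\|^\beta\big).$$

**Proposition 1.** *Assume A1 and A2, and let $\eta\ge2$. Then (1) satisfies S1, S2 and S2′ with these $\alpha$ and $\eta$ in each of the following cases:*

1. *$\psi(x)=x$ and $\mathbb E[J(U)^\eta]<\infty$;*
2. *$\psi(x)=e^{-x}$ and $\mathbb E[J(U)^{3\eta}]<\infty$.*

The hypotheses of the first case are those of Andrieu et al. (2025, Proposition 1). For the second case, their Proposition 2 requires an exponential moment of $J(U)$. In their AUC example $J$ is bounded and $\alpha=0$, so both cases apply with any $\eta$.

### 2.3 Links to the literature

Vanishing smoothing for discontinuous objectives goes back to Gupal and Norkin (1977) and Ermoliev et al. (1995). Nesterov and Spokoiny (2017) analyse Gaussian smoothing at a fixed scale. Condition (3) results from a one-step descent inequality. Miasojedow and Zakrzewski (2026, Theorem 1) recently treated a compactly supported kernel with Monte Carlo gradients. In our notation they require $\beta_n/\gamma_n^2\to0$, which is again (3) with $\alpha=0$.

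Our descent argument uses an idea of Fang et al. (2019): cut the trajectory when it leaves a small ball, use a quadratic model inside the ball, and average over a long stay. For a fixed objective with Lipschitz Hessian and light-tailed dispersive noise, they obtain in this way a gradient of order $h^{2/3}$, up to logarithms, from a constant step $h$. Theorem 2 adapts their idea to an objective that degenerates over time, to finite moments and to almost sure convergence.

Theorem 1 concerns unaveraged iterates, whose gradient can fluctuate on the larger scale $h^{1/2}$. Drori and Shamir (2020) show that, in high enough dimension, such fluctuations prevent any improvement of the classical rate even for quadratics. The second part of Theorem 3 is in the same spirit. The new ingredient in Theorem 1 is a hitting estimate (Lemma 3), valid for any noise covariance and any signature of the Hessian. It shows that in fixed dimension the fluctuations regularly bring the gradient close to zero.

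The first part of Theorem 3 uses the drift that noise creates through third derivatives, a mechanism studied by Blanc et al. (2020). Theorem 4 uses the fact that Gaussian blurring can create critical points in the plane (Damon, 1995).

## 3 Examples: noisy and irregular problems on which convergence fails

### 3.1 Sharpness of the step-size condition

**Theorem 3.** *Let $d\ge2$, $\alpha\in[0,1)$, $\psi(x)=x$ and $\theta_1=0$. In each case below there is a problem satisfying A1 and A2, with $J$ constant, for which the stated event has positive probability.*

1. *If $0<t\le3a$ and $s>2t/3-a$:*
$$n^s\inf\big\{\|\nabla L_{\gamma_n}(\theta)\|:\ \theta\in\operatorname{conv}\{\theta_k:n/2\le k\le2n\}\big\}\to\infty.$$
2. *If $a\le t<2a-2/d$: $\ \|\nabla L_{\gamma_n}(\theta_n)\|\to\infty$.*

When $\kappa(1-\alpha/2)<\iota<\kappa(7-5\alpha)/4$ we may take $s=0$ in part 1. The gradient then diverges at the iterates and at all their local averages. For $\eta\ge4$, the threshold (5) is therefore exact in Theorem 1 when $d\in\{2,3\}$, and in Theorem 2 for every $d\ge2$. In the same cases, the term $2t/3-a$ in the rate cannot be improved when $t\le3a$.

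For the iterates in any dimension $d\ge3$, with $\eta\ge4$ and $\iota<1$, convergence along a subsequence holds if $t>2a-a/(d-1)$. It can fail if $0<t<\max\{3a/2,\ 2a-2/d\}$. Thus, for fixed $\kappa$ and $\alpha<1$, the best gain over (3) is of order $1/d$.

### 3.2 Failure of convergence along the whole sequence

**Theorem 4.** *Let $d\ge2$ and $\alpha\in[0,1)$, and let $\psi(x)=x$ or $\psi(x)=e^{-x}$. There is a bounded noiseless objective satisfying A2 such that, for all $\theta_1,c_\beta,c_\gamma$ and all $\iota>\kappa/2$,*

$$\limsup_n\|\nabla L_{\gamma_n}(\theta_n)\|=\infty.$$

By Proposition 1 this objective satisfies S1 and S2 for every $\eta$. It therefore contradicts the second parts of Theorems 1 and 2 of Andrieu et al. (2025). The gap is in the last display of the proof of their Lemma 4: a sequence can cross a level upwards infinitely often with overshoots tending to zero. Some selection of times, as in Theorems 1 and 2 above, is unavoidable.

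## 4 Conclusion and future work

For rough objectives and stochastic gradients with more than two moments, the smoothing in (2) can be removed polynomially faster than (3) allows. With four moments we have found the exact threshold for the iterates in dimensions two and three, and for local averages in all dimensions $d\ge2$.

We have not determined the exact threshold for unaveraged iterates when $d\ge4$. We also make no sharpness claim for $d=1$, for $\eta<4$, or at the threshold itself.

## 5 Proofs

### 5.1 Proof of Theorems 1–2

Take $D=\max\{2,d-1\}$ for Theorem 1 and $D=2$ for Theorem 2, and fix $s\in(0,s_D)$. Let $\mathcal F_n=\sigma(U_2,\dots,U_n)$. By conditioning on $\mathcal F_{N_0}$, we may assume that $\theta_{N_0}$ is deterministic for some $N_0$ with $\gamma_{N_0}\le\min\{1,\bar\gamma\}$.

Below, $N$ is a large power of two, and constants do not depend on $N$. We write $A\lesssim A'$ if $A\le CA'$, and $A\ll A'$ if $A\le CN^{-\delta}A'$ for some fixed $\delta>0$. An event holds *with overwhelming probability* if its complement has probability $O(N^{-p})$ for every $p$. This property survives the intersection of polynomially many events with uniform bounds. By the Borel–Cantelli lemma, such events hold almost surely for all large $N$.

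#### 5.1.1 Rescaling and truncation

Choose $s'\in(s,s_D)$ so close to $s$ that $2(a+s')-t<\vartheta_D(a+s)$. Put $w=\vartheta_DD(a+s)/2$ and

$$h=N^{-t},\quad m=\lceil N^{t+w}\rceil,\quad \tau=mh,\quad \epsilon=N^{-a-s'},\quad \rho=\epsilon\tau,\quad \mathcal E=\gamma_N^{-\alpha/2}.$$

For $D=2$, this $m$ is the one in Theorem 2. We have $\tau\ge1$, $\mathcal E\ge1$ and

$$\epsilon\tau^2\ll1,\qquad (h/\epsilon^2)^{D/2}\ll\tau,\qquad hm^{1/\eta}\ll\epsilon,\qquad \mathcal E\ll Nh\epsilon^2.\tag{6}$$

The first relation holds because $2w\le a+s$, and the second by the choice of $s'$. The third follows from

$$(\eta-1)t>(\eta-1)(2-\vartheta_D)(a+s')\ge(\eta+\vartheta_DD/2)(a+s')\ge\eta(a+s')+w.$$

The fourth holds because $Nh\epsilon^2/\mathcal E\asymp N^{1-\iota-2s'}$. From (6) we deduce

$$h\ll\epsilon^2\tau,\qquad \mathcal Em/N\ll\epsilon^2\tau\ll\epsilon,\qquad \rho^2\ll\epsilon,\qquad \rho^3\ll\epsilon^2\tau,\qquad \rho\sqrt h\ll\epsilon.\tag{7}$$

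For $N\le n\le3N$ let

$$x_n=\gamma_N^{-1/2}\theta_n,\qquad F_n(x,u)=\mathcal E\,\mathcal L_{\gamma_n}(\gamma_N^{1/2}x,u),\qquad F_n(x)=\mathbb E[F_n(x,U)].$$

Then $x_{n+1}=x_n-h_n\nabla F_n(x_n,U_{n+1})$, where $h_n=\beta_n\gamma_N^{\alpha/2-1}\asymp h$. By S2 and S2′, the Hessians $\nabla^2F_n(x)$ are uniformly bounded and uniformly Lipschitz, and

$$\begin{gathered}\|\nabla F_n(x,u)\|\lesssim\Gamma(u),\qquad |F_n(x)-F_{n'}(x)|+|h_{n'}/h_n-1|\lesssim\mathcal E|n-n'|/N,\\ \|\nabla F_n(x,u)-\nabla F_{n'}(x',u)\|\lesssim\Gamma(u)\big(\|x-x'\|+\mathcal E|n-n'|/N\big).\end{gathered}\tag{8}$$

Moreover,

$$\|\nabla F_n(x)\|\lesssim\epsilon\log N\quad\Longrightarrow\quad\|\nabla L_{\gamma_n}(\gamma_N^{1/2}x)\|\lesssim N^{-s'}\log N=o(N^{-s}).\tag{9}$$

By (6) there is a power $B$ of $N$ with $m^{1/\eta}\ll B\ll\epsilon/h$. Call the step from $n$ to $n+1$ a *jump* if $\Gamma(U_{n+1})>B$. Writing $\Gamma=\Gamma(U)$, we have $\mathbb E[\Gamma^k;\Gamma>B]\lesssim B^{k-\eta}$ for $k=0,1,2$. Hence

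$$\mathbb P(\Gamma>B)\ll1/m,\qquad \mathbb E[\Gamma;\Gamma>B]\ll\epsilon/\tau,\qquad \mathbb E[\Gamma^2;\Gamma>B]\ll\epsilon^2/(h\tau).\tag{10}$$

For a starting time $n\in[N,2N)$ we use the following local notation. Let $z_k=x_{n+k}-x_n$, $g=\nabla F_n(x_n)$, $H=\nabla^2F_n(x_n)$ and $\mathbf 1_k=\mathbf 1\{\Gamma(U_{n+k})\le B\}$. Coordinates are taken in an $\mathcal F_n$-measurable orthonormal eigenbasis of $H$. Decompose

$$-h_n^{-1}\mathbf 1_{k+1}(z_{k+1}-z_k)=g+Hz_k+e_k+\xi_{k+1},\qquad 0\le k<m,\tag{11}$$

where $e_k$ is $\mathcal F_{n+k}$-measurable and $\mathbb E[\xi_{k+1}\mid\mathcal F_{n+k}]=0$. Then $\|\xi_{k+1}\|\lesssim B$ and $\mathbb E[\|\xi_{k+1}\|^2\mid\mathcal F_{n+k}]\lesssim1$. Whenever $\|z_k\|\le3\rho$, relations (7), (8) and (10) give

$$\|e_k\|+\|\nabla F_{n+k}(x_{n+k})-g-Hz_k\|\lesssim\rho^2+\mathcal Em/N+\mathbb E[\Gamma;\Gamma>B]\ll\epsilon.\tag{12}$$

#### 5.1.2 A technical lemma on scalar recursions

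The notation in this lemma is local to it.

**Lemma 1.** *Let $h>0$, $|h\lambda|\le1/2$, $K\ge1$, $z_0=0$, and $z_{j+1}=z_j-h(g+\lambda z_j+r_j)$ for $0\le j<K$. Put*

$$A=(1-h\lambda)^K,\quad S=h\sum_{j<K}(1-h\lambda)^j,\quad p_j=\frac{h(1-h\lambda)^{K-1-j}}{S},\quad \zeta=\sum_{j<K}p_jr_j,\quad \Lambda=\frac{1+A}{2S}.$$

*The weights $p_j$ are positive, monotone and sum to one, and:*

1. *$\max_jp_j\le2h\Lambda$ and $\frac1{2Kh}\le\Lambda\le\frac{|\lambda|}2+\frac1{Kh}$;*
2. *$gz_K+\frac\lambda2z_K^2\le-\frac{z_K^2}{4Kh}+\frac{\zeta^2}{2\Lambda}$;*
3. *$|g+\lambda z_K+\zeta|\le\frac{|z_K|}{Kh}$ if $\lambda\ge0$, and $|g+\zeta|\le\frac{|z_K|}{Kh}$ if $\lambda<0$.*

*Proof.* We have $z_K=-S(g+\zeta)$, $\lambda S=1-A$ and $S\ge Kh\min\{1,A\}$. Point 1 follows from

$$\frac1K\le\max_jp_j\le\frac{h\max\{1,A\}}S\le2h\Lambda,\qquad \Lambda=\frac{|\lambda|}2+\frac{\min\{1,A\}}S.$$

Substituting $g=-z_K/S-\zeta$ gives

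$$gz_K+\tfrac\lambda2z_K^2=-\Lambda z_K^2-\zeta z_K\le-\tfrac\Lambda2z_K^2+\tfrac{\zeta^2}{2\Lambda},$$

which proves point 2. Point 3 follows from $g+\zeta=-z_K/S$ and $g+\lambda z_K+\zeta=-Az_K/S$. ∎

#### 5.1.3 A descent lemma over many steps

Call $n\in[N,2N)$ *calm* if $n\le2N-m$, none of the $m$ steps following $n$ is a jump, and $\max_{k\le m}\|z_k\|\le3\rho$. The *grid* consists of the integers $N+im\le2N-m$ with $i\ge0$.

**Lemma 2.** *There is $\delta>0$ such that, almost surely for all large $N$, at most $N^{1-\delta}$ integers in $[N,2N)$, and at most $N^{1-\delta}/m$ grid points, are not calm.*

*Proof.* Let $V_N\ge0$ be $\mathbb E[L_{\gamma_N}(\theta_N)]$ minus the infimum in S1. We use the following observation twice. If $p>0$, $A_N\ge0$ and $V_{2N}\le V_N-A_N+CN^p$ for all large dyadic $N$, then summation gives $V_N\lesssim N^p$, and hence $A_N\lesssim N^p$.

*Step 1: a first bound on the gradient.* By Taylor's theorem and (8),

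$$\mathbb E[F_{n+1}(x_{n+1})\mid\mathcal F_n]\le F_n(x_n)-h_n\|\nabla F_n(x_n)\|^2+C(h^2+\mathcal E/N).$$

Sum over $N\le n<2N$ and divide by $\mathcal E$. Since $Nh^2+\mathcal E\lesssim Nh\epsilon^2\tau$, the observation yields $\sum_n\mathbb E\|\nabla F_n(x_n)\|^2\lesssim N\epsilon^2\tau$. Therefore

$$\sum_{N\le n<2N}\mathbb E\|\nabla F_n(x_n)\|\lesssim N\epsilon\sqrt\tau.\tag{13}$$

*Step 2: the jumps.* Any step increases $F_n(x_n)$ by at most

$$C\big(h\,\Gamma(U_{n+1})\|\nabla F_n(x_n)\|+h^2\Gamma(U_{n+1})^2+\mathcal E/N\big).$$

By (6), (10) and (13), the expected total increase over the jumps between $N$ and $2N$ is $\ll Nh\epsilon^2$.

*Step 3: the noise up to a random time.* Fix $n$. For a coordinate $i$ and $K\le m$, take $p_j$ and $\Lambda=\Lambda_{i,K}$ from Lemma 1, with step $h_n$ and $\lambda$ the $i$-th eigenvalue of $H$. Let $\zeta_{i,K}=\sum_{j<K}p_j\xi^i_{j+1}$ and $W_n=\sum_i\max_{K\le m}\zeta_{i,K}^2/\Lambda_{i,K}$. We claim that

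$$\mathbb E[W_n\mid\mathcal F_n]\ll\epsilon^2\tau.\tag{14}$$

If $Kh_n\le1$ then $\Lambda\lesssim1/(Kh)$, and summation by parts gives

$$\frac{\zeta_{i,K}^2}{\Lambda}\lesssim\frac hK\max_{k\le K}\Big|\sum_{j=1}^k\xi_j^i\Big|^2.$$

By Doob's inequality on each dyadic range of $K$, the maximum of the right side over $K$ has conditional mean $O(h\log N)$.

If $Kh_n>1$ then $\Lambda\lesssim1$ and $\sum_jp_j^2\le\max_jp_j\lesssim h\Lambda$. Freedman's inequality (Lemma 4) gives $\zeta_{i,K}^2/\Lambda\lesssim(h+h^2B^2)\log^4N$ for all such $K$, with overwhelming conditional probability. On the exceptional event we use the deterministic bound $CB^2\tau$. Since $h\ll\epsilon^2\tau$ and $hB\ll\epsilon$, this proves (14).

*Step 4: epochs.* Split the steps between $N$ and $2N$ into consecutive epochs. An epoch starting at $n$ ends at the first $n+k$, $k\ge1$, for which the last step is a jump, or $\|z_k\|\ge\rho$, or $k=m$, or $n+k=2N$. Call it an *exit* if it contains no jump and ends with $\|z_k\|\ge\rho$.

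Let $K$ be the number of steps in the epoch that are not jumps. Then $\|z_K\|\le\rho+ChB\le2\rho$. If $K\ge1$, Taylor's theorem, Lemma 1(2) applied to each coordinate of (11), and (12) give

$$F_{n+K}(x_{n+K})-F_n(x_n)\le-\frac{\|z_K\|^2}{4mh_n}+W_n+C\Big(\tau\max_{k<K}\|e_k\|^2+\rho^3+\frac{\mathcal Em}N\Big).$$

The last term is $\ll\epsilon^2\tau$. For an exit, the first term is at most $-c\epsilon^2\tau$.

Let $n_{\rm exit}$ and $n_{\rm jump}$ count the exits and the jumps. There are at most $n_{\rm exit}+n_{\rm jump}+N/m+1$ epochs, and $\mathbb E[n_{\rm jump}]\ll N/m$. The event that an epoch starts at $n$ belongs to $\mathcal F_n$. Summing over epochs, and using (14), Step 2 and $Nh\epsilon^2=\epsilon^2\tau N/m$, we obtain for some $\delta_1>0$

$$\mathcal E(V_{2N}-V_N)\le-c\epsilon^2\tau\,\mathbb E[n_{\rm exit}]+CN^{-\delta_1}\epsilon^2\tau\big(\mathbb E[n_{\rm exit}]+N/m\big).$$

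We may assume that $\delta_1<1-\iota-2s'$. The initial observation then gives $\mathbb E[n_{\rm exit}]\ll N/m$. By Markov's inequality and the Borel–Cantelli lemma, there is $\delta_2>0$ such that $n_{\rm exit}+n_{\rm jump}\le N^{1-\delta_2}/m$ almost surely for all large dyadic $N$.

Call an epoch *bad* if it is an exit or ends with a jump. Every other epoch stays within distance $\rho$ of its starting point and, unless it is the last one, has $m$ steps. A window of $m$ steps inside $[N,2N]$ that avoids the bad epochs therefore meets at most two epochs, and its starting time is calm. Each bad epoch shares a step with at most $2m$ windows, of which at most two start on the grid. Since $m\ll N$, the lemma follows. ∎

#### 5.1.4 Convergence of local averages

*Proof of Theorem 2.* By (10), a given window of $m$ steps contains more than $\log N$ jumps with probability at most $(m\,\mathbb P(\Gamma>B))^{\log N}$. By Lemma 4, with overwhelming probability,

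$$\Big\|\frac1m\sum_{k=1}^m\xi_k\Big\|\lesssim\Big(\frac1{\sqrt m}+\frac Bm\Big)\log^2N\ll\epsilon.$$

Thus, almost surely for large $N$, every window starting in $[N,2N)$ satisfies this bound and contains at most $\log N$ jumps.

Consider any $n$ with $\max_{k\le m}\|z_k\|\le3\rho$. Each jump in its window has length at most $6\rho$. With $\bar z=m^{-1}\sum_{k<m}z_k$, averaging (11) and using (12) gives

$$\|g+H\bar z\|\lesssim\rho\log N/\tau+\epsilon\lesssim\epsilon\log N.$$

Since $\|\nabla F_n(x_n+\bar z)-g-H\bar z\|\lesssim\rho^2\ll\epsilon$, implication (9) shows that $\|\nabla L_{\gamma_n}(\bar\theta_n)\|\le n^{-s}$.

This applies to every calm $n$, which proves point 1 by Lemma 2. Because calm times exist, it also applies to the minimiser $\nu_j$, which proves point 2. ∎

#### 5.1.5 A hitting lemma

From now on $K=\lfloor m/3\rfloor$ and $D=\max\{2,d-1\}$.

**Lemma 3.** *Let $(\chi_j)_{j\in\mathbb Z}$ be i.i.d. centred vectors in $\mathbb R^d$ with $\|\chi_j\|\lesssim B$ and $\mathbb E\|\chi_j\|^2\lesssim1$. For each $i\le d$ let $\pi_i(j)=\pi_i(0)r_i^j$, $0\le j<K$, be probability weights with $0<r_i\le1$ and $\pi_i(0)\lesssim h$. Assign to each coordinate one of two types, and set*

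$$Y_k^i=\sum_{j=0}^{K-1}\pi_i(j)\chi^i_{k-j}\quad\text{(past type)},\qquad Y_k^i=\sum_{j=0}^{K-1}\pi_i(j)\chi^i_{k+1+j}\quad\text{(future type)}.$$

*Then $\mathbb P(\min_{K\le k<2K}\|Y_k\|\le\epsilon\log N)\ge c$ for large $N$. The constant $c>0$ is uniform over the laws, weights and types satisfying these bounds.*

*Proof.* We apply the second moment method to $\varphi_k=\exp(-\|Y_k\|^2/(2\epsilon^2))$.

*Step 1: reduction to covariances.* Let $\pi_*=\max_i\pi_i(0)$, so that $1/K\le\pi_*\lesssim h$. Let $P=\det(I+\epsilon^{-2}\operatorname{Cov}Y_0)^{-1/2}$. Since $\|\operatorname{Cov}Y_0\|\lesssim h\le\epsilon$, relation (6) gives

$$P^{-1}\lesssim(1+\sqrt h/\epsilon)^{D+1}\lesssim\tau(1+\sqrt h/\epsilon)\lesssim K.\tag{15}$$

The vectors $Y_k/\epsilon$ and $(Y_k,Y_{k+q})/\epsilon$ are sums of independent centred vectors of norm $O(hB/\epsilon)\ll1$. Their covariances are polynomially bounded in $N$. Lemma 5 with $R=\log N$ therefore yields

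$$\mathbb E\varphi_k\asymp P,\qquad \mathbb E[\varphi_k\varphi_{k+q}]\asymp\det\big(I+\epsilon^{-2}\operatorname{Cov}(Y_0,Y_q)\big)^{-1/2}=:P^2e^{\mathcal I_q}.$$

The number $\mathcal I_q$ depends only on covariances. To bound it, we may thus replace the $\chi_j$ by Gaussian vectors with the same covariance. Then $\mathcal I_q$ is the mutual information $\mathcal I(Y_0+\epsilon Z;\,Y_q+\epsilon Z')$, where $Z,Z'$ are standard Gaussian vectors, independent of each other and of the $\chi_j$.

*Step 2: a bound on $\mathcal I_q$ for $1\le q<K$.* Time reversal exchanges the two types and preserves $\mathcal I_q$. We may therefore assume that $\pi_*$ is attained by a coordinate $i_*$ of past type.

Let $\mathcal A=(\chi_j)_{j\le\lfloor q/2\rfloor}$. Write $Y_k=Y_k^-+Y_k^+$, where $Y_k^-$ collects the terms involving $\mathcal A$. Only the future-type coordinates of $Y_0^+$, and only the past-type coordinates of $Y_q^-$, can be non-zero. Since $\pi_i(j)\le\min\{\pi_*,1/(j+1)\}$,

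$$\|\operatorname{Cov}Y_0^+\|+\|\operatorname{Cov}Y_q^-\|\lesssim v_q:=\min\{\pi_*,1/q\}.$$

The vector $Y_0+\epsilon Z$ is a function of $(\mathcal A,Y_0^++\epsilon Z)$. The chain rule and the data processing inequality give

$$\begin{aligned}\mathcal I_q&\le\mathcal I(\mathcal A;\,Y_q+\epsilon Z')+\mathcal I(Y_0^++\epsilon Z;\,Y_q^++\epsilon Z')\\ &\le\frac12\log\frac{\det(\epsilon^2I+\operatorname{Cov}Y_q^++\operatorname{Cov}Y_q^-)}{\det(\epsilon^2I+\operatorname{Cov}Y_q^+)}+\frac12\log\det(I+\epsilon^{-2}\operatorname{Cov}Y_0^+).\end{aligned}$$

The last determinant is a product of one factor per future-type coordinate, each at most $1+Cv_q/\epsilon^2$.

The two types of coordinates of $Y_q$ involve disjoint sets of $\chi_j$. The matrices in the ratio are thus block diagonal, and their future-type blocks cancel. What remains is $\prod(1+\sigma)$, where $\sigma$ ranges over the generalised eigenvalues of $\operatorname{Cov}Y_q^-$ relative to $\epsilon^2I+\operatorname{Cov}Y_q^+$ on the past-type block. Each $\sigma$ is at most $Cv_q/\epsilon^2$. The smallest is at most the Rayleigh quotient in direction $i_*$. With $q'=\lceil q/2\rceil$ and $r=r_{i_*}$, this quotient is at most

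$$\frac{\sum_{j\ge q'}\pi_{i_*}(j)^2}{\sum_{j<q'}\pi_{i_*}(j)^2}\le\frac{r^{2q'}\pi_*}{q'\pi_*^2r^{2q'}}\le\frac2{\pi_*q}.$$

There are $d-1\le D$ other factors in all, so

$$e^{\mathcal I_q}\lesssim\big(1+(\pi_*q)^{-1/2}\big)\big(1+(v_q/\epsilon^2)^{D/2}\big).$$

*Step 3: the second moment.* Sum separately over $q\le1/\pi_*$ and $q>1/\pi_*$. Using $D\ge2$ and (6), we get

$$\sum_{1\le q<K}e^{\mathcal I_q}\lesssim K+\epsilon^{-D}\pi_*^{D/2-1}\log N\lesssim K+h^{-1}(h/\epsilon^2)^{D/2}\log N\lesssim K.$$

Hence $T=\sum_{K\le k<2K}\varphi_k$ satisfies $\mathbb ET\asymp KP$ and, by (15), $\mathbb ET^2\lesssim KP+K^2P^2\lesssim(KP)^2$. By the Paley–Zygmund inequality, with probability at least $c$ some $\varphi_k$ is $\gtrsim P\gtrsim1/N$. For this $k$ we have $\|Y_k\|\le\epsilon\log N$. ∎

#### 5.1.6 Convergence along a subsequence

*Proof of Theorem 1.* Fix a grid point $n$. Let $\chi_j$ be $\nabla F_n(x_n,U_{n+j})\mathbf 1_j$ minus its conditional mean given $\mathcal F_n$. Conditionally on $\mathcal F_n$, the vectors $\chi_1,\dots,\chi_m$ are i.i.d. and satisfy the bounds of Lemma 3.

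Let $\lambda_i$ be the eigenvalues of $H$. If $\lambda_i\ge0$, give coordinate $i$ the past type and set $r_i=1-h_n\lambda_i$. Otherwise give it the future type and set $r_i=(1-h_n\lambda_i)^{-1}$. The weights $\pi_i$ are those of Lemma 1 arranged in decreasing order, so $\pi_i(0)\lesssim h$. Define $Y_k$ as in Lemma 3 for $K\le k<2K$. Define $\tilde Y_k$ in the same way, with $\xi_j$ in place of $\chi_j$.

Suppose that $n$ is calm. Apply Lemma 1(3) to coordinate $i$ of (11), on the interval $[k-K,k]$ if $\lambda_i\ge0$ and on $[k,k+K]$ if $\lambda_i<0$. The displacement over either interval is at most $6\rho$. Together with (12), this gives

$$\|\nabla F_{n+k}(x_{n+k})+\tilde Y_k\|\lesssim\rho/\tau+\epsilon\lesssim\epsilon,\qquad K\le k<2K.$$

The vectors $(\xi_{j+1}-\chi_{j+1})\mathbf 1\{\|z_j\|\le3\rho\}$ are martingale differences. By (7) and (8) they are bounded by $C\rho B$, with conditional second moments at most $C\rho^2$. By Lemma 4, with overwhelming probability all their weighted sums occurring in $\tilde Y_k-Y_k$ are

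$$\lesssim\rho(\sqrt h+hB)\log^2N\ll\epsilon.$$

When $n$ is calm, all the indicators equal one. Consequently, almost surely for large $N$, every calm grid point satisfies

$$\|\nabla F_{n+k}(x_{n+k})\|\le\|Y_k\|+C\epsilon,\qquad K\le k<2K.\tag{16}$$

The event $E_n=\{\min_{K\le k<2K}\|Y_k\|\le\epsilon\log N\}$ belongs to $\mathcal F_{n+m}$, and $\mathbb P(E_n\mid\mathcal F_n)\ge c$ by Lemma 3. Since $m\ll N$, Azuma's inequality shows that, with overwhelming probability, $E_n$ occurs for at least $cN/(4m)$ grid points. By Lemma 2, almost surely for large $N$ one of these points is calm. The theorem now follows from (16) and (9). ∎

### 5.2 Proof of Proposition 1

Take $\bar\gamma=1$. Under A2, an increment of $\ell(\cdot,u)$ over a distance $r\le1$ is at most $2J(u)r^\alpha$. By subdivision it is at most $4J(u)r$ when $r>1$. Hence $R(z)=\ell(\theta+\gamma^{1/2}z,u)-\ell(\theta,u)$ satisfies

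$$|R(z)|\le b(1+\|z\|),\qquad b=4J(u)\gamma^{\alpha/2}.$$

Let $\psi(x)=x$. A partial derivative of $\mathcal L_\gamma$ of order $k\ge1$ in $\theta$ equals $\gamma^{-k/2}\mathbb E[R(Z)\mathrm{He}(Z)]$, where $\mathrm{He}$ is a Hermite polynomial of degree $k$. It is therefore $O(\gamma^{-k/2}b)$. The heat equation expresses $\partial_\gamma\mathcal L_\gamma$ and $\partial_\gamma\nabla\mathcal L_\gamma$ through derivatives of orders two and three. This proves S2 and S2′ with $\Gamma=C(1+J)$. Assumption S1 follows from $\mathcal L_\gamma\ge\ell-Cb$.

Let $\psi(x)=e^{-x}$, and put $G=e^{-\mathcal L_\gamma}$, which solves the heat equation. For a partial derivative of order $k\in\{1,2,3\}$,

$$\frac{\partial^kG}G=\gamma^{-k/2}\,\frac{\mathbb E[e^{-R(Z)}\mathrm{He}(Z)]}{\mathbb E[e^{-R(Z)}]}.$$

The denominator is at least $e^{-Cb}$ by Jensen's inequality. If $b\le1$ the fraction is $O(b)$, because $\mathbb E[\mathrm{He}(Z)]=0$. If $b>1$, then $e^{-R(z)}/\mathbb E[e^{-R(Z)}]\le e^{\|z\|^2/4}$ for $\|z\|\ge C'b$. Splitting the expectation at this radius shows that the fraction is $O(b^k)$. In both cases

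$$|\partial^kG|/G\le C\gamma^{-k/2}b(1+b)^{k-1}.$$

A derivative of $\mathcal L_\gamma=-\log G$ of order $k\le3$, with $\partial_\gamma$ counted as order two, is a linear combination of products of such ratios whose orders sum to $k$. It therefore obeys the same bound. This proves S2 and S2′ with $\Gamma=C(1+J)^3$. Finally,

$$\mathcal L_\gamma\ge\ell-\log\mathbb E[e^{b(1+\|Z\|)}]\ge\ell-C(1+b)^2,$$

which gives S1. ∎

### 5.3 Proof of Theorem 3

In this subsection $h_n=\beta_n\gamma_n^{\alpha/2-1}\asymp n^{-t}$. The symbol $\mathsf o$ denotes a quantity bounded by $Cn^{-p}$, for some $C,p>0$ that are deterministic and independent of the time $n_0$ below.

#### 5.3.1 Proof of part 1

It suffices to take $d=2$, since $\ell$ may ignore the other coordinates. Fix $\delta\in(0,t/6)$ with $2\delta<s-(2t/3-a)$. Let $\alpha_i=\alpha+2(t/3-i\delta)/\kappa$ for $i=1,2$. Since $t\le3a$, we have $\alpha<\alpha_2<\alpha_1<1$. With $U$ uniform on $\{-1,0,1\}$, define

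$$\ell((x,y),u)=|x|^{\alpha_1}+|y|^{\alpha_2}+\frac{x^3-3xy^2}{(x^2+y^2)^{(3-\alpha)/2}}+u\operatorname{sgn}(y)|y|^\alpha,$$

where the third term is zero at the origin. The last two terms are $\alpha$-Hölder (bounded, if $\alpha=0$), so A2 holds with $\beta=1$ and $J$ constant. A1 holds because $\alpha_1,\alpha_2>\alpha$.

*The smoothed function.* By homogeneity,

$$\gamma_n^{-\alpha/2}\mathcal L_{\gamma_n}\big(\gamma_n^{1/2}(x,y),u\big)=\mu_nA_1(x)+\lambda_nA_2(y)+Q(x,y)+uA_3(y).\tag{17}$$

Here $A_1,A_2,Q,A_3$ are the four terms smoothed with unit variance, and

$$\mu_n=\gamma_n^{(\alpha_1-\alpha)/2}\asymp n^{-t/3+\delta},\qquad \lambda_n=\gamma_n^{(\alpha_2-\alpha)/2}\asymp n^{-t/3+2\delta}.$$

By parity, $A_i'(x)=c_ix+O(|x|^3)$ for $i=1,2$, and $A_3'(y)=c_3+O(y^2)$. The constants are $c_i=\alpha_i\mathbb E|Z_1|^{\alpha_i}$ and $c_3=\mathbb E|Z_1|^{1+\alpha}$.

In polar coordinates the third term of $\ell$ is $f=r^\alpha\cos3\phi$. Expand the inner exponential in $Q(z)=e^{-\|z\|^2/2}\mathbb E[f(Z)e^{\langle z,Z\rangle}]$. Angular integration removes the terms of degrees $0,1,2,4$, and the cubic term is a positive multiple of $x^3-3xy^2$. Hence, for some $c_0>0$,

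$$\nabla Q(x,y)=c_0(x^2-y^2,\,-2xy)+O(\|(x,y)\|^4).$$

*The recursion.* Let

$$Y_n=(h_n/\lambda_n)^{1/2}\asymp n^{-t/3-\delta},\qquad X_n=Y_n^2/\mu_n\asymp n^{-t/3-3\delta}.$$

The ratios $X_n/Y_n$ and $Y_n/\lambda_n$ are $\mathsf o$. At $(x,y)=(X_nv,Y_nw)$ with $|v|,|w|\le\log^2n$, the gradient of (17) is therefore

$$\Big(Y_n^2(c_1v-c_0w^2+\mathsf o),\ \ \lambda_nY_n(c_2w+\mathsf o)+c_3u\Big).\tag{18}$$

Write $\theta_n=\gamma_n^{1/2}(X_nv_n,Y_nw_n)$, $p_n=h_n\mu_n$ and $q_n=h_n\lambda_n$. We have $4t/3\le t+a\le1-\kappa/2$, so $1/n=p_n\mathsf o$. The change of normalisation from $n$ to $n+1$ is a factor $1+O(1/n)$, and can thus be absorbed in the errors. As long as $|v_n|,|w_n|\le\log^2n$,

$$\begin{aligned}v_{n+1}&=v_n-p_n(c_1v_n-c_0w_n^2+\mathsf o),\\ w_{n+1}&=w_n-q_n(c_2w_n+\mathsf o)-c_3\sqrt{q_n}\,U_{n+1}.\end{aligned}\tag{19}$$

Squaring the second line gives

$$w_{n+1}^2=w_n^2-q_n\big(2c_2w_n^2-\tfrac23c_3^2+\mathsf o\big)+M_{n+1},$$

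where $M_{n+1}=-2c_3\sqrt{q_n}\,w_nU_{n+1}+c_3^2q_n(U_{n+1}^2-\frac23)$ is a martingale difference.

We remove $w_n^2$ from the first line of (19) with a corrector, as is customary in stochastic averaging. Put $k_n=c_0p_n/(2c_2q_n)\asymp n^{-\delta}$ and $\tilde v_n=v_n+k_nw_n^2$. Then

$$\tilde v_{n+1}=\tilde v_n-c_1p_n(\tilde v_n-v_*+\mathsf o)+k_nM_{n+1},\qquad v_*=\frac{c_0c_3^2}{3c_1c_2}>0,\tag{20}$$

and $|k_nM_{n+1}|=\sqrt{p_n}\,\mathsf o$.

*Conclusion.* Since $\nabla\mathcal L_\gamma(0,0)=0$, on the event $U_2=\dots=U_{n_0}=0$ we have $\theta_{n_0}=0$. This event has positive probability, and we condition on it.

Let $T$ be the first $n\ge n_0$ with $\max\{|v_n|,|w_n|\}>\log^2n$. Continue the linear recursions for $w_n$ and $\tilde v_n$ beyond $T$ with the terms $\mathsf o$ and $M_{n+1}$ set to zero, and apply Lemma 6. For $n_0$ large, with probability at least $1/2$,

$$|w_n|\le1+\log n,\qquad \tilde v_n=v_*\Big(1-\prod_{k=n_0}^{n-1}(1-c_1p_k)\Big)+\mathsf o\qquad\text{for all }n_0\le n\le T.$$

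On this event $T=\infty$ and $v_n\to v_*$.

For large $n$, every convex combination of the $\theta_k$ with $n/2\le k\le2n$ is then of the form $\theta=\gamma_n^{1/2}(X_nv,Y_nw)$, with $0<c\le v\le C$ and $|w|\le C\log n$. For $v\ge c$, the quantity $|c_1v-c_0w^2|+|w|$ is bounded away from zero. Since $\mathbb EU=0$ and $\lambda_n\ge Y_n$, (18) yields

$$\|\nabla L_{\gamma_n}(\theta)\|\ge c'\gamma_n^{(\alpha-1)/2}Y_n^2\asymp n^{a-2t/3-2\delta}.$$

Part 1 follows from the choice of $\delta$. ∎

#### 5.3.2 Proof of part 2

Choose $\delta>0$ so small that $\delta<t/6$, $\alpha_2:=\alpha+2\delta/\kappa<1$ and $d(a-t/2-3\delta)>1$. With $U$ uniform on $\{-1,0,1\}^d$, let

$$\ell(\theta,u)=\sum_{i=1}^d\big(|\theta^i|^{\alpha_2}+u^i\operatorname{sgn}(\theta^i)|\theta^i|^\alpha\big).$$

Define $\lambda_n\asymp n^{-\delta}$, $Y_n$ and $q_n$ by the same formulae as above, and write $\theta_n^i=\gamma_n^{1/2}Y_nw_n^i$. Each $w_n^i$ obeys the second line of (19). Up to logarithms, the term $\mathsf o$ there is $O(Y_n/\lambda_n+1/(nq_n))$. Since $1-t\ge2a>t$, it is $O(n^{-t/2+2\delta})$.

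As before, Lemma 6 gives an event of positive probability on which, for all $i$ and all $n\ge n_0$,

$$|w_n^i|\le1+\log n,\qquad w_n^i=W_n^i+O(n^{-t/2+2\delta}),$$

where

$$W_n^i=-c_3\sum_{k=n_0}^{n-1}\sqrt{q_k}\,U^i_{k+1}\prod_{j=k+1}^{n-1}(1-c_2q_j).$$

The variables $W_n^1,\dots,W_n^d$ are independent. For large $n$ each has variance of order one and summands $O(\sqrt{q_n})$.

Let $b_n=n^{t/2-a+3\delta}$, which is at least $n^{-t/2+3\delta}$ because $t\ge a$. By the Berry–Esseen theorem, $\mathbb P(\max_i|W_n^i|\le b_n)\le Cb_n^d$, and this is summable. Almost surely on the above event, we therefore have $\max_i|w_n^i|\ge b_n/2$ for all large $n$. Hence

$$\|\nabla L_{\gamma_n}(\theta_n)\|\ge c\,n^a\lambda_nY_nb_n\asymp n^{5\delta/2}.\qquad∎$$

### 5.4 Proof of Theorem 4

Again it suffices to take $d=2$. Consider first $\psi(x)=x$. Let

$$f(x,y)=A\cos y+\tfrac12\sin2x+2(b_0+b_1\cos2y)\sin x,$$

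and let $f_g$ be its Gaussian smoothing with variance $g$. Smoothing multiplies a Fourier mode of frequency $k$ by $e^{-g\|k\|^2/2}$, so

$$e^{2g}\partial_xf_g=2\cos x\,\big(\cos x+b(g,y)\big)-1,\qquad b(g,y)=b_0e^{3g/2}+b_1e^{-g/2}\cos2y.\tag{21}$$

Choose $b_0,b_1$ such that $b(2,0)=2$ and $b(1,0)=-2$. For $g\in[1,2]$ we have $\partial_yf_g=-Ae^{-g/2}\sin y+O(1)$, with an error independent of $A$. We can thus choose $A$ so large that $|\partial_yf_g|\le1$ forces $|b(g,y)-b(g,0)|\le1/2$.

Fix $\alpha'\in(\alpha,1)$, let $\sigma_k=2^{-k^2}$, and set

$$l(\theta)=\sum_{k\ge1}\sigma_k^{\alpha'}f(\theta/\sigma_k).$$

This function is bounded. It is $\alpha'$-Hölder because $\sum_k\sigma_k^{\alpha'}\min\{1,r/\sigma_k\}\le Cr^{\alpha'}$, so it satisfies A2 with $\beta=1$. Uniformly in $z\in\mathbb R^2$ and $g\in[1,2]$,

$$\big\|\sigma_k^{1-\alpha'}\nabla L_{g\sigma_k^2}(\sigma_kz)-\nabla f_g(z)\big\|\le C\sum_{j<k}\Big(\frac{\sigma_k}{\sigma_j}\Big)^{1-\alpha'}+C\sum_{j>k}\Big(\frac{\sigma_k}{\sigma_j}\Big)^{1-\alpha'}e^{-\sigma_k^2/(2\sigma_j^2)},$$

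and the right side tends to zero as $k\to\infty$.

Suppose that $\|\nabla L_{\gamma_n}(\theta_n)\|$ is bounded. For large $k$, consider the interval of integers $n$ for which $g_n=\gamma_n/\sigma_k^2\in[1,2]$, and write $\theta_n=\sigma_k(x_n,y_n)$. Uniformly on this interval, $\nabla f_{g_n}(x_n,y_n)=o(1)$ and $|x_{n+1}-x_n|\le C\beta_n\gamma_n^{-1/2}=o(1)$. By (21), $\cos x_n$ stays bounded away from zero, and so it has constant sign on the interval.

At the first index, $g_n=2-o(1)$ and hence $b(g_n,y_n)\ge1$. If $\cos x_n$ were negative, (21) would be at most $-1$, so the sign is positive. At the last index, $g_n=1+o(1)$ and hence $b(g_n,y_n)\le-1$. With $\cos x_n>0$, (21) is then at most $-1$. This contradicts $\nabla f_{g_n}(x_n,y_n)=o(1)$.

For $\psi(x)=e^{-x}$, use the objective $-\log(M-l)$ with $M>\sup|l|$, which is again bounded and $\alpha'$-Hölder. Its smoothing (1) is $-\log(M-L_\gamma)$, with $L_\gamma$ as above. The gradient is thus $\nabla L_\gamma$ multiplied by a positive factor bounded away from zero and infinity. The preceding argument used only that the gradients are bounded and that the steps are $O(\beta_n)$, so it applies unchanged. ∎

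## Appendix A. Technical results

The first lemma is a direct consequence of Freedman (1975, Theorem 1.6).

**Lemma 4.** *Let $M_1,\dots,M_k$ be real martingale differences with $|M_j|\le b$, whose conditional variances sum to at most $v^2$. Then $\mathbb P(|\sum_jM_j|>y(v+b))\le2e^{-y/3}$ for all $y\ge1$.*

**Lemma 5.** *Let $S$ be a finite sum of independent centred vectors in $\mathbb R^k$, each of norm at most $b$. Let $\Sigma=\operatorname{Cov}S$ and $Z\sim\mathcal N(0,I_k)$. If $R>0$ and $bR$ is below a small absolute constant, then*

$$\big|\mathbb Ee^{-\|S\|^2/2}-\det(I+\Sigma)^{-1/2}\big|\le C_k\,bR\,\det(I+\Sigma)^{-1/2}+2\,\mathbb P(\|Z\|>R).$$

*Proof.* Let $\phi$ be the characteristic function of $S$, and $q(z)=z^\top\Sigma z/2$. Then $\mathbb Ee^{-\|S\|^2/2}=\mathbb E\phi(Z)$ and $\det(I+\Sigma)^{-1/2}=\mathbb Ee^{-q(Z)}$.

For $\|z\|\le R$, Taylor expansion of each factor of $\phi$ gives $\phi(z)=e^{-q(z)(1+\omega)}$ for a complex number $\omega$ with $|\omega|\le CbR\le1/4$. Hence

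$$|\phi(z)-e^{-q(z)}|\le|\omega|q(z)e^{-3q(z)/4}\le C'bR\,e^{-q(z)/2}.$$

The result follows because $\mathbb Ee^{-q(Z)/2}=\det(I+\Sigma/2)^{-1/2}\le2^{k/2}\det(I+\Sigma)^{-1/2}$. ∎

**Lemma 6.** *Let $r_n=cn^{-p}$ with $c>0$ and $0<p<1$, and let $p_1,p_2\ge0$. Suppose that $y_{n_0}=0$ and*

$$y_{n+1}=(1-r_n)y_n+r_ne_n+M_{n+1},$$

*where $|e_n|\le Cn^{-p_1}$ and the $M_{n+1}$ are martingale differences with $|M_{n+1}|\le C\sqrt{r_n}\,n^{-p_2}$. Let $W_n=\sum_{k=n_0}^{n-1}M_{k+1}\prod_{j=k+1}^{n-1}(1-r_j)$. Then $|y_n-W_n|\le2Cn^{-p_1}$ when $n_0$ is large. Moreover, with probability tending to one as $n_0\to\infty$, we have $|W_n|\le n^{-p_2}\log n$ for all $n\ge n_0$.*

*Proof.* Fix $p'\ge0$ and take $n_0$ large. Since $1/n=o(r_n)$, induction shows that any sequence with $b_{n_0}=0$ and $b_{n+1}\le(1-r_n)b_n+r_nn^{-p'}$ satisfies $b_n\le2n^{-p'}$.

With $p'=p_1$ this gives the first claim. With $p'=2p_2$ it shows that the squared bounds on the summands of $W_n$ add up to at most $2C^2n^{-2p_2}$. Azuma's inequality then gives $\mathbb P(|W_n|>n^{-p_2}\log n)\le2e^{-\log^2n/(4C^2)}$, which is summable. ∎
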